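# A Short Proof for the Simplified Coding Scheme for the Broadcast Channel With Complementary Receiver Side Information Under Individual Secrecy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Ong and Asadi showed that a simplified coding scheme retains the Chen–Koyluoglu–Sezgin individual secrecy rate region of the two-receiver discrete memoryless broadcast channel with complementary receiver side information. This paper gives a short, self-contained proof in two steps. The rate regions are identified by one change of auxiliary variables. Secrecy then follows from three applications of an elementary bound on a codeword hidden in a random list. Neither Fourier–Motzkin elimination nor the mutual covering lemma is needed. We define the regions by non-strict inequalities, because one of the published strict inequalities holds for no distribution. The version in which all the other inequalities stay strict is also settled.

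## I. Introduction

### A. Background

Suppose that a transmitter sends one message to each of two receivers, and each receiver already knows the other's message. Individual secrecy asks that an eavesdropper learn a vanishing rate of information about either message taken alone.

Chen, Koyluoglu and Sezgin [2] obtained an achievable region for this problem by combining the one-time pad [3], Wyner secrecy coding [4], superposition coding and Marton coding [5]. Tan, Ong and Asadi [1] then let the two messages protect each other, following Carleial and Hellman [6]. Their main result is that one message split and the random component of the common satellite codeword can be deleted with no loss in rate.

Their proof imports the rate constraints of [2], relaxes a secrecy constraint, and applies Fourier–Motzkin elimination repeatedly. It then compares the regions through four geometric cases and a limiting time-sharing computation. We know of no shorter proof in the literature.

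### B. Contributions

We reprove this result without using any coding theorem from [1] or [2]. There are two simplifications.

First, we match the time-sharing weight to the given rate pair. This reaches every point of the region directly, so the case analysis and the limiting argument disappear. The two distributions being mixed are those of [1].

Second, we plant a correctly distributed pair of satellite codewords in two random lists, instead of searching for such a pair. The side condition on the Marton layer then says that the lists are conditionally independent given the common codeword and the eavesdropper's output. The leakage therefore splits into three terms of the same form. The component rates can be written down explicitly, and a further message split turns out to be unnecessary.

### C. Paper Organization

Section II fixes the model. Section III states the result and credits the tools. Section IV contains the proof, and Section V concludes.

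## II. System Model

Alphabets are finite and logarithms are binary. For $i\in\{1,2\}$, the other index is $\hat\imath$. Expressions such as $p(v^n|u^n)$ denote product distributions. Convex hull and closure are written $\mathrm{co}$ and $\mathrm{cl}$.

The channel $p(y_1,y_2,z|x)$ is memoryless. The messages $M_1,M_2$ are independent and uniform, and a stochastic encoder maps them to $X^n$. Receiver $i$ estimates $M_i$ from $(Y_i^n,M_{\hat\imath})$. The eavesdropper knows the code and observes $Z^n$.

*Definition 1:* A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
$$\tfrac1nH(M_i)\ge R_i-\epsilon,\qquad P\{\hat M_i\ne M_i\}\le\epsilon,\qquad \tfrac1nI(M_i;Z^n)\le\epsilon,\qquad i=1,2.$$

Besides standard inequalities, we use only the joint typicality lemma [7, Sec. 2.5], in the following form. Fix $p(a,w,y)$ and $\delta>0$, and take the typicality parameter small enough. Let $(A^n,Y^n)$ be arbitrarily distributed. Given these sequences, draw $\tilde W^n$ from $p(w^n|A^n)$. Then $(A^n,\tilde W^n,Y^n)$ is jointly typical with probability at most $2^{-n(I(W;Y|A)-\delta)}$.

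## III. Related Works

*The scheme.* Fix a distribution $p=p(u)p(v|u)p(v_1,v_2|v)p(x|v_1,v_2)$. The final scheme of [1], called scheme 2, splits $M_i$ into $(M_{ia},M_{ic},M_{id})$. With $k=m_{1a}\oplus m_{2a}$ and $t=(k,m_{1c},m_{2c})$, its superposition codebook consists of
$$u^n(k),\qquad v^n(t),\qquad v_i^n(t,m_{id},d_i,l_i),\quad i=1,2.$$
The encoder draws $d_1,d_2$ uniformly and looks for $(l_1,l_2)$ making $(v^n,v_1^n,v_2^n)$ jointly typical. It then generates $X^n$ from $p(x^n|v_1^n,v_2^n)$. The choice among several typical pairs is left open in [1], and we will randomize it. The intermediate scheme 1 has an additional random index $D$ in $v^n$.

*The regions.* Put
$$\begin{aligned}
E&=I(V;Z|U), & S_i&=I(V_i;Z|V), & \Delta&=I(V_1;V_2|V,Z),\\
B_i&=I(V,V_i;Y_i|U)-E-S_i, & F_i&=I(V_i;Y_i|V)-S_i .
\end{aligned}$$
Note that $E+S_i=I(V,V_i;Z|U)$. Let $\mathcal R(p)$ be the set of $(R_1,R_2)\in\mathbb R_+^2$ with
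$$R_i\le I(U;Y_i)+B_i+E,\qquad R_i-R_{\hat\imath}\le B_i,\qquad i=1,2.\tag{1}$$
Call $p$ *admissible* if $\Delta=0$ and $B_i,F_i\ge0$ for both $i$. The regions of [1] are as follows.

- $\mathcal R^{\rm old}$ is the union of $\mathcal R(p)$ over admissible $p$.
- $\mathcal R_0^{\rm new2}$ is the same union with the added constraints $R_1,R_2\ge E$.
- For $i=1,2$, $\mathcal R_i^{\rm new2}$ is the union of $\mathcal R(p)$ over all $p$ with $V_i=V=U$.
- $\mathcal R^{\rm new2}=\mathcal R_0^{\rm new2}\cup\mathcal R_1^{\rm new2}\cup\mathcal R_2^{\rm new2}$.

These definitions contain a necessary correction. In [1] the inequalities are strict, and $\Delta=0$ appears as
$$I(V_1;V_2|V)<S_1+S_2-I(V_1,V_2;Z|V).$$
Expanding $I(V_2;V_1,Z|V)$ in two ways gives
$$S_2+\Delta=I(V_1;V_2|V)+I(V_2;Z|V,V_1).\tag{2}$$
The printed condition therefore says $\Delta<0$, which would make $\mathcal R^{\rm old}$ empty. Its non-strict form is exactly $\Delta=0$. Corollary 2 treats the reading in which only this condition is changed.

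The following theorem, together with Corollary 1, contains Theorems 2–5 and Corollary 2 of [1] for these regions.

**Theorem 1.**

(i) $\mathcal R_0^{\rm new2}=\mathcal R^{\rm new2}=\mathrm{co}(\mathcal R^{\rm new2})=\mathcal R^{\rm old}$.

(ii) Scheme 2 achieves this region, even with $M_{1d}$ and $M_{2d}$ empty.

*Origin of the tools.* The side condition on the Marton layer goes back to Chia and El Gamal [8], as do satellites that carry no message of their own. They use indirect decoding [9], which we also use, and they analyze secrecy through mutual covering and list-size bounds on equivocation. Reading their condition as conditional independence is not new; see [10].

Lemma 1 below is a classical form of the convex-split lemma [11], proved by the Jensen argument of channel resolvability [12], [13]. Convex splitting was applied to wiretap coding in [14], and a two-list version appears in [15]. The selection weight (7) is from [16]. Our contribution to the secrecy analysis is to use the planted lists as the code ensemble, so that $\Delta=0$ yields (10) directly.

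## IV. Proposed Simplification of the Proof

### A. Simplification Step 1: Comparing the Regions

To *mix* two distributions, let a binary variable $Q$ choose between them, and append $Q$ to each of $U,V,V_1,V_2$. The mixture has the required factorization. Every term in $E,B_i,F_i,\Delta$ is then conditioned on $Q$, so these quantities are averaged. The term $I(U;Y_i)$ becomes $I(U,Q;Y_i)$, which is at least its average. In particular, $\mathcal R^{\rm old}$ is convex.

*Proof of Theorem 1(i):* Clearly $\mathcal R_0^{\rm new2}\subseteq\mathcal R^{\rm old}$. If $V_2=V=U$, then
$$E=\Delta=B_2=F_2=0,\qquad F_1=B_1.\tag{3}$$
If $\mathcal R(p)$ is also nonempty, adding the two difference constraints in (1) gives $B_1\ge0$, so $p$ is admissible. By symmetry, $\mathcal R^{\rm new2}\subseteq\mathcal R^{\rm old}$.

It remains to show $\mathcal R^{\rm old}\subseteq\mathcal R_0^{\rm new2}$. Take an admissible $p$ and $(R_1,R_2)\in\mathcal R(p)$, say with $R_2\le R_1$. We may assume $R_2<E$.

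Let $p^\circ$ result from replacing $(U,V,V_1,V_2)$ by $(U,U,(V,V_1),U)$. It satisfies (3) and has the same $B_1$ as $p$. Mix $p$ and $p^\circ$, giving $p$ the weight
$$\gamma=R_2/E.$$
The mixture is admissible, and its parameters are $E'=R_2$, $B_1'=B_1$ and $B_2'=\gamma B_2\ge0$. Hence
$$E'=R_2\le R_1\le E'+B_1'.$$
These relations give (1) for the mixture, as well as $R_1,R_2\ge E'$. ∎

### B. Simplification Step 2: Achieving the Region

Let $(A^n,W^n,Z^n)$ be i.i.d. according to $p(a,w,z)$. Put $W^n$ at a uniformly random position in a list $\Lambda$ of length $N$. Fill the other positions with independent draws from $p(w^n|A^n)$, using fresh randomness throughout. We say that $\Lambda$ *hides $W^n$ over $A^n$*.

**Lemma 1.** Let $\Lambda$ be such a list and let $I=I(W;Z|A)$.

(a) If $N\ge2^{n(I-\eta)}$ with $\eta\ge0$, then $I(\Lambda;Z^n|A^n)\le n\eta+O(\sqrt n)$.

(b) If $N\ge2^{n(I+\eta)}$ with $\eta>0$, then $I(\Lambda;Z^n|A^n)\to0$.

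*Proof of Lemma 1:* Put $\lambda(w^n)=p(w^n|A^n,Z^n)/p(w^n|A^n)$. Given $A^n$, the entries $\Lambda(j)$ are i.i.d. Conditioning also on $Z^n$ multiplies their joint law by $\frac1N\sum_j\lambda(\Lambda(j))$. Given $(A^n,W^n,Z^n)$ and the hidden position, $\lambda$ has mean one at every other entry. Jensen's inequality gives
$$I(\Lambda;Z^n|A^n)=\mathbb E\log\frac1N\sum_j\lambda(\Lambda(j))\le\mathbb E\log\Big(1+\frac{\lambda(W^n)}N\Big).$$
Now $\xi=\log\lambda(W^n)-nI$ is a sum of $n$ bounded i.i.d. terms of mean zero.

In case (a), the last integrand is at most $1+n\eta+|\xi|$, and $\mathbb E|\xi|=O(\sqrt n)$. In case (b), it is always $O(n)$, and it is at most $\log(1+2^{-n\eta/2})$ unless $\xi>n\eta/2$. That event has exponentially small probability by Hoeffding's inequality. ∎

*Proof of Theorem 1(ii):* By part (i), we may take an admissible $p$ with $(R_1,R_2)\in\mathcal R(p)$ and $R_1,R_2\ge E$. We first analyze planted satellites and then pass to independently drawn ones.

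**Rate splitting.** Set
$$R_a=\min\{R_1,R_2\}-E,\qquad R_{ic}=R_i-R_a=E+\max\{R_i-R_{\hat\imath},0\}.\tag{4}$$
From (1) and $B_i\ge0$,
$$R_{ic}\ge E,\qquad R_{ic}+S_i\le I(V,V_i;Y_i|U),\qquad R_i+S_i\le I(U,V,V_i;Y_i).\tag{5}$$
Fix $\eta>0$. Let $M_{ia}$ take $\lceil2^{n(R_a-\eta)}\rceil$ values and $M_{ic}$ take $\lceil2^{n(R_{ic}-\eta)}\rceil$ values. Then $M_i=(M_{ia},M_{ic})$ has rate at least $R_i-2\eta$. Let $K=M_{1a}\oplus M_{2a}$, where $\oplus$ is modular addition. Choose integers $N_1,N_2$ with
$$2^{nS_i}\le N_i\le4\cdot2^{n(S_i+\eta/4)}.\tag{6}$$

**Codebook and encoding.** Independently draw each $u^n(k)$ from $p(u^n)$, and then each $v^n(t)$ from $p(v^n|u^n(k))$. Call these codewords $\mathcal C_0$.

Independently for each $t$, draw one pair from $p(v_1^n,v_2^n|v^n(t))$. Hide its two members over $v^n(t)$ in separate lists $(v_i^n(t,j_i))_{j_i\le N_i}$. Call all these lists $\mathcal C_s$. The public codebook is $\mathcal C=(\mathcal C_0,\mathcal C_s)$, and the hidden positions are discarded.

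To send $t$, the encoder samples $(j_1,j_2)$ from the conditional law of the hidden positions given $\mathcal C$. This law is proportional to
$$\frac{p\big(v_1^n(t,j_1),v_2^n(t,j_2)\mid v^n(t)\big)}{p\big(v_1^n(t,j_1)\mid v^n(t)\big)\,p\big(v_2^n(t,j_2)\mid v^n(t)\big)}.\tag{7}$$
It then generates $X^n$ from the selected pair.

Resampling preserves the joint law of the codebook and the positions. When averaging over $\mathcal C$, we may therefore assume that the planted pair is sent. The transmitted codewords $U^n,V^n,V_1^n,V_2^n$ and the channel outputs are then exactly i.i.d. according to $p$ and the channel.

**Decoding.** Receiver $i$ knows $m_{\hat\imath}$. It looks for the unique $m_i$ such that $(u^n(k),v^n(t),v_i^n(t,j),Y_i^n)$ is jointly typical for some $j$. The true message passes with probability tending to one, by the law of large numbers.

Every list entry has law $p(v_i^n|v^n(t))$. The wrong messages are of two kinds.

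- At most $2^{n(R_{ic}-\eta)}$ have the correct $k$. Their codewords are conditionally independent of $Y_i^n$ given $U^n$.
- At most $2\cdot2^{n(R_i-\eta)}$ have another $k$. Their codewords are independent of $Y_i^n$.

Apply the joint typicality lemma with $\delta=\eta/2$. By (5), (6) and the union bound,
$$P\{\text{some wrong message passes}\}\le12\cdot2^{-n\eta/4}.\tag{8}$$

**Secrecy.** Let $\Lambda_1,\Lambda_2$ be the satellite lists of the transmitted index. Let $\Lambda_0=(V^n(K,M_{1c},m))_m$, which hides $V^n$ over $U^n$ at position $M_{2c}$. With $G=(K,M_1)$,
$$\begin{aligned}
I(M_1;Z^n|\mathcal C)
&\overset{(a)}\le I(M_1;Z^n|K,\mathcal C)\\
&\overset{(b)}\le H(Z^n|U^n)-H(Z^n|G,\mathcal C)\\
&=H(Z^n|U^n)-H(Z^n|G,\mathcal C_0)+I(\mathcal C_s;Z^n|G,\mathcal C_0)\\
&\overset{(c)}\le H(Z^n|U^n)-H(Z^n|G,\mathcal C_0)+I(\mathcal C_s;Z^n|G,M_{2c},\mathcal C_0)\\
&\overset{(d)}=I(\Lambda_0;Z^n|U^n)+I(\Lambda_1,\Lambda_2;Z^n|V^n).
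\end{aligned}\tag{9}$$
The steps hold for these reasons.

- (a) $K$ is independent of $(M_1,\mathcal C)$.
- (b) $U^n$ is a function of $(K,\mathcal C)$.
- (c) $M_{2c}$ is independent of $(G,\mathcal C)$.
- (d) The law of $Z^n$ given $(G,\mathcal C_0)$ depends only on $\Lambda_0$. Given $(G,M_{2c},\mathcal C_0)$ it depends only on $V^n$. Given $(G,M_{2c},\mathcal C)$ it depends only on $(V^n,\Lambda_1,\Lambda_2)$.

Since $\Delta=0$, the sequences $V_1^n$ and $V_2^n$ are conditionally independent given $(V^n,Z^n)$. The same holds for $\Lambda_1$ and $\Lambda_2$, because each is built from $(V^n,V_i^n)$ with its own randomness. Hence
$$I(\Lambda_2;Z^n|V^n,\Lambda_1)\le I(\Lambda_2;Z^n,\Lambda_1|V^n)=I(\Lambda_2;Z^n|V^n).\tag{10}$$
The three lists have lengths at least $2^{n(E-\eta)}$, $2^{nS_1}$ and $2^{nS_2}$. So (9), (10) and Lemma 1(a) give
$$I(M_1;Z^n|\mathcal C)\le I(\Lambda_0;Z^n|U^n)+\sum_{i=1}^2I(\Lambda_i;Z^n|V^n)\le n\eta+O(\sqrt n).$$
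The same bound holds for $M_2$.

**Independent satellites.** The ensemble above already has the layers of scheme 2. We now recover its usual codebook distribution and encoder. Take $l_1$ trivial, $j_1=d_1$ and $j_2=(d_2,l_2)$. Let $d_1,d_2,l_2$ take respectively
$$\lceil2^{nS_1}\rceil,\qquad\lceil2^{nI(V_2;Z|V,V_1)}\rceil,\qquad\lceil2^{n(I(V_1;V_2|V)+\eta/4)}\rceil$$
values. By (2), these sizes satisfy (6). Now draw all satellites independently given $\mathcal C_0$. Choose $d_1,d_2$ uniformly, and choose $l_2$ with probability proportional to (7), or arbitrarily if all weights vanish.

Compare the joint laws, in the two ensembles, of the messages, $\mathcal C_0$, $\Lambda_1$, $\Lambda_2$, the chosen indices and the outputs. They differ in one factor only. Let $\Lambda$ be the part of $\Lambda_2$ with the chosen $d_2$. In the planted ensemble, $\Lambda$ hides the partner of $V_1^n$. In the new ensemble, it is conditionally independent of $V_1^n$ given $V^n$.

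The relative entropy of the planted law with respect to the new one is thus $I(\Lambda;V_1^n|V^n)$. This tends to zero by Lemma 1(b), with $V_1$ in the role of $Z$. By Pinsker's inequality, so does the total variation distance. In particular, $(V^n,V_1^n,V_2^n)$ is typical with probability tending to one. Replace an atypical choice of $l_2$ by a typical one whenever possible. This is an encoder of scheme 2, and its total variation distance $\theta_n$ from the planted law still tends to zero.

The derivations of (8) and (9) apply unchanged. The probability that the true message fails changes by at most $\theta_n$. The right side of (9) is a signed sum of four conditional entropies of $Z^n$, and each changes by at most $1+n\theta_n\log|\mathcal Z|=o(n)$. To see this, write the two laws as mixtures with a common component of weight $1-\theta_n$, and condition on the component.

**Choosing a code.** Averaged over the codebook, the two error probabilities and the two leakage rates sum to at most $2\eta+o(1)$. Some codebook does at least as well, and $\eta>0$ was arbitrary. ∎

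### C. Scheme 1 and Strict Inequalities

For scheme 1, [1] uses the region $\mathcal R^{\rm new1}$ of pairs $R_i=R_a+R_{ic}+R_{id}$ whose nonnegative component rates satisfy the following system for some $p$. We write $T_i=R_{Di}+R_{Li}$ and again use non-strict inequalities:
$$\begin{gathered}
I(V_1;V_2|V)\le R_{L1}+R_{L2}\le I(V_1;V_2|V)-\Delta,\\
T_i\ge S_i,\qquad R_{ic}+R_D\ge E,\qquad R_{id}+T_i\le I(V_i;Y_i|V),\\
R_i+R_D+T_i\le I(U,V,V_i;Y_i),\qquad R_i-R_a+R_D+T_i\le I(V,V_i;Y_i|U).
\end{gathered}$$

**Corollary 1.** $\mathcal R^{\rm new1}=\mathcal R^{\rm old}$, and scheme 1 achieves this region.

*Proof of Corollary 1:* Any solution has $\Delta=0$, $F_i\ge0$, $R_i\le I(U;Y_i)+B_i+E$ and
$$E\le R_i-R_a+R_D\le E+B_i,\qquad i=1,2.$$
The last relations give $B_i\ge0$ and $R_i-R_{\hat\imath}\le B_i$.

Conversely, a point of $\mathcal R^{\rm old}=\mathcal R_0^{\rm new2}$ solves the system with the split (4), $R_D=R_{id}=R_{L1}=0$, $R_{L2}=I(V_1;V_2|V)$ and $T_i=S_i$. Here $R_{D2}\ge0$ by (2). Achievability holds because scheme 2 is a special case of scheme 1. ∎

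Finally, let a tilde denote the regions of Section III with $\Delta=0$ but with the other inequalities strict, as printed in [1]. Rates are still allowed to be zero.

**Corollary 2.** Scheme 2 achieves $\tilde{\mathcal R}^{\rm new2}$, and $\mathrm{cl}(\tilde{\mathcal R}_0^{\rm new2})=\mathrm{cl}(\tilde{\mathcal R}^{\rm old})$. If $\tilde{\mathcal R}^{\rm old}$ is nonempty, then $\tilde{\mathcal R}^{\rm new2}=\tilde{\mathcal R}^{\rm old}\setminus\{(0,0)\}$, and this set is convex.

*Proof of Corollary 2:* Achievability follows from Theorem 1. A small shift by $(2\eta,2\eta)$ preserves strict inequalities, so the codes can be taken with rates at least $R_1,R_2$.

Take a point of $\tilde{\mathcal R}^{\rm old}$ with $0<R_2\le R_1$. Either $R_2>E$, or Step 1 with $\gamma$ slightly below $R_2/E$ makes every inequality strict. In both cases the point lies in $\tilde{\mathcal R}_0^{\rm new2}$. Points with positive coordinates are dense in $\tilde{\mathcal R}^{\rm old}$, which proves the claim about closures.

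If $R_2=0<R_1$, mix $p^\circ$ with a small weight of the distribution whose auxiliaries all equal $X$. Since $I(X;Y_2)\ge B_2>0$, the mixture has $I(U;Y_2)>0$, and the point lies in $\tilde{\mathcal R}_2^{\rm new2}$.

Conversely, a point of $\tilde{\mathcal R}_2^{\rm new2}$ has a distribution satisfying (3) with $B_1>0$. Mixing in a small weight of any strictly admissible distribution puts the point in $\tilde{\mathcal R}^{\rm old}$. The other index is symmetric.

The origin is excluded by $R_i>E$ in $\tilde{\mathcal R}_0^{\rm new2}$ and by $R_i<R_{\hat\imath}$ in $\tilde{\mathcal R}_i^{\rm new2}$. Mixing shows that $\tilde{\mathcal R}^{\rm old}$ is convex, and removing the extreme point $(0,0)$ preserves convexity. ∎

## V. Discussions and Conclusion

The proof shows why the deleted components are unnecessary. Each of the three lists needs only the rate at which the eavesdropper observes its layer. For the common satellite, the other receiver's message supplies the list. If that message is too short, Step 1 moves part of the common layer into the private layer of the receiver with the higher rate, until the required list rate equals the available one.

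With non-strict inequalities, $\mathcal R_0^{\rm new2}$ alone is the whole region, and two segments per message suffice. The result concerns the same inner bound and the same weak individual secrecy criterion as [1]. We make no claim that this bound is the capacity region.
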